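\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Needle Variations Reach the Global Optimum to Leading Order: A Lie Bracket Regulator for Saturated Underactuated Systems at Small Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper solves, to leading order in the size $\eps$ of the tracking error, the optimal control problem behind needle variation feedback: a smooth control-affine system with saturated inputs and a quadratic cost on the state alone. We assume independent control vectors, a positive definite running weight, and a default control in the interior of a compact convex input set. The optimal cost is $\eps^2\bar V+O(\eps^{5/2})$, where $\bar V$ is the value of a convex problem with linear dynamics. In that problem the first-order Lie brackets are additional inputs, penalized by an isoperimetric norm that the saturation creates. Every control of cost $O(\eps^2)$ that cannot be improved by an arbitrary change on one interval of length $3\sqrt\eps$ is globally optimal to the same accuracy. So is a sampled feedback law, whose gain comes from a Riccati equation when there are two inputs. Continuous feedback that vanishes along the nominal motion can do no better than the value of the Jacobian linearization, which can be strictly larger even when the linearization is controllable. Finally, at an equilibrium, a receding-horizon needle scheme with a long horizon converges locally and exponentially with quadratically bounded cost exactly when the linearization, augmented by the first-order brackets, is stabilizable. Otherwise no bounded control achieves such a cost.
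\end{abstract}

\section{Introduction}
Wheeled, aerial and underwater robots often have fewer actuators than degrees of freedom, and those actuators saturate. Much of their working time is spent near a desired motion, as in docking, holding station in a current, or following a target. A controller for these tasks should be general, cheap to evaluate, and close to the best that the vehicle can do. Available methods include sinusoidal and highly oscillatory inputs \cite{MS,SL,GHZ}, sliding modes \cite{BD}, linear-quadratic regulation, and nonlinear model predictive control (NMPC).

These methods leave the best achievable tracking error undetermined. Oscillatory and sliding mode designs avoid Brockett's obstruction \cite{Brockett}, but they do not optimize the error. The linear-quadratic regulator is optimal to leading order if the input penalty is positive definite and the linearization is stabilizable \cite{Lukes}. The second condition fails for a nonholonomic vehicle at rest, where NMPC with such a cost can stall for every horizon \cite{MW}. The established remedy is to give up the quadratic cost \cite{CGW,Kre}. Asymptotic results on motion planning \cite{JP,MP} measure a different quantity, the input effort needed to stay in a prescribed tube.

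\subsection{Needle Variations and Global Optimality}
Sequential action control improves a default control by replacing it on one short interval \cite{SAC}, and the step can be iterated \cite{iSAC}. Mamakoukas, MacIver and Murphey \cite{MMM,MMM2} extended the method to second order. They use a quadratic cost on the state, with no input term, together with saturation limits. They argue that descent is available when the control vectors and first-order Lie brackets span the state space, and they expect higher-order brackets to behave similarly.

Descent alone does not say how good a control is when descent stops, what the optimum is, or whether the closed loop converges. The problem is nonconvex, and a single \emph{constant} needle can in fact stall even for the differential drive (Section~\ref{sec:drive}). We therefore allow the input to vary within the needle, so that the actuated coordinates trace small loops. With this change all three questions have precise answers for small errors.

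The reason is a balance of scales. A loop of size $\eps$, traced at bounded speed, takes time of order $\eps$ and moves the state by order $\eps^2$ along a first-order bracket. It thus produces a velocity of order $\eps$ at a running cost of order $\eps^2$. An ordinary input with a quadratic penalty scales in the same way.

\subsection{Paper Contribution and Structure}
We assume smooth dynamics, independent control vectors, a positive definite running weight, and a default control strictly inside convex saturation limits. The initial error, the current, and the departure of the target from a feasible motion all have size $\eps$. Under these assumptions we prove the following.
\begin{enumerate}
\item The optimal cost is given, up to $O(\eps^{5/2})$, by a convex problem that we call the \emph{bracket regulator}. Descent by needles of duration at most $3\sqrt\eps$, started from the default control, can only stop at a control that is globally optimal to this accuracy (Theorem~\ref{th:main}). No controllability hypothesis is needed.
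\item A sampled feedback law attains the same cost (Theorem~\ref{th:fb}). For two inputs it is computed from one Riccati equation.
\item At an equilibrium, one linear stabilizability test decides whether a quadratic bound on the infinite-horizon cost is possible. When it is, a receding-horizon needle scheme achieves one (Theorem~\ref{th:rh}). Brackets of higher order do not enter the test.
\end{enumerate}

Several ingredients are classical. Treating the actuated coordinates as controls is the transformation of Goh \cite{Goh}, which also underlies cheap control \cite{JO}. Auxiliary problems over cycles with velocity in the input set occur in the theory of singular extremals of Milyutin and Dmitruk \cite{Dmitruk}, where they test the minimality of a given extremal. Averaging over fast motions is known to convexify singularly perturbed problems \cite{AG}, and Proposition~\ref{pr:cell} is an estimate of the type found in \cite{Lei}. To our knowledge, the new results are the bracket regulator as the small-error limit under saturation, the global near-optimality of controls that no needle improves, and the consequences above.

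Section II derives the bracket regulator and proves the optimality result. Section III presents the feedback laws and compares them with linearization. Section IV treats the three vehicles of \cite{MMM}.

\section{Needle Variation Controls based on a Convex Limit Problem}
In this section, we separate the error into fast and slow coordinates and determine what fast loops can contribute. We then show that any shortfall from that contribution can be recovered by a needle.

\subsection{Tracking Problem and Error Dynamics}
Consider a state $x\in\R^N$ and measurable controls $u(t)\in U\subset\R^M$, $M<N$, with
\begin{align}
\dot x&=g(t,x)+h(t,x)u+\eps d(t),\label{dyn}\\
J(u)&=\frac12\int_0^T|x-x_d|_Q^2\,dt+\frac12|x(T)-x_d(T)|_{P_1}^2 .\label{cost}
\end{align}
Here $|x|_Q^2=x^TQx$, the columns of $h$ are $h_i$, and $[h_i,h_j]=D_xh_j\,h_i-D_xh_i\,h_j$.

\begin{assumption}\label{as1}
The maps $g$ and $h$ are smooth, $U$ is compact and convex, $Q\succ0$, and $P_1\succeq0$.
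\end{assumption}
\begin{assumption}\label{as2}
The default control $v$ is smooth on $[0,T]$ with values in the interior of $U$. The nominal motion $\bar x$ solves $\dot{\bar x}=g+hv$ on $[0,T]$, and $H(t)=h(t,\bar x(t))$ has rank $M$.
\end{assumption}
\begin{assumption}\label{as3}
The target is $x_d=\bar x+\eps r$ and the initial state is $x_d(0)+\eps\xi_0$. The functions $r(t)$ and $d(t)$ are smooth and known.
\end{assumption}

These assumptions are in force throughout. The target need not be feasible. We write
\[
\xi=(x-x_d)/\eps,\qquad \cJ=J/\eps^2,\qquad \mu=u-v\in U_t:=U-v(t),\qquad \lambda=\sqrt\eps .
\]
The parameter $\eps$ is small. Positive constants $c,C$, and those in $O(\cdot)$, depend only on the data and on the bounds named in each statement.

A trajectory that leaves the tube $|x-\bar x|\le1$ pays a cost bounded below independently of $\eps$, because its speed in the tube is bounded. Only controls with $J=O(\eps^2)$ will matter. We may therefore alter $g$ and $h$ outside the tube so that they have compact support. Then $\eps|\xi|\le C$, and $J$ has a minimizer by the usual compactness argument for convex control-affine problems. Gronwall's inequality gives $J(v)\le C\eps^2$ for bounded $\xi_0$.

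Choose a smooth $N\times(N-M)$ matrix $E(t)$ with $E^TQE=I$ and $E^TQH=0$. Put $\Pi=E^TQ$, $S=H^TQH$ and $H^+=S^{-1}H^TQ$. The slow error $z=\Pi\xi$ and the fast error $y=H^+\xi$ satisfy
\[
\xi=Ez+Hy,\qquad |\xi|_Q^2=|z|^2+|y|_S^2 .
\]
Along $\bar x$, let $A=D_x(g+hv)$ and $D_j=D_xh_j$, and define
\[
F=(\dot\Pi+\Pi A)E,\qquad G=(\dot\Pi+\Pi A)H,\qquad \beta_{ij}=\Pi[h_i,h_j],\qquad b=\Pi(d+Ar-\dot r).
\]
If $h$ does not depend on $t$, the columns of $G$ are $\Pi[h_i,g+hv]$.

\begin{prop}\label{pr:nf}
Let $q=Gy+\frac12\sum_{i,j}y_i\mu_j\beta_{ij}$ and $\chi=\sum_jy_j\Pi D_j(Ez+r+\frac12Hy)$. Every trajectory satisfies
\begin{gather}
\eps\dot y=\mu+O\big(\eps(1+|\xi|)\big),\qquad \dot z=O(1+|\xi|),\label{fast}\\
\frac{d}{dt}(z-\eps\chi)=Fz+b+q+O\big(\eps(1+|\xi|^2)\big).\label{slow}
\end{gather}
\end{prop}
\begin{proof}
We have $x=\bar x+\eps(\xi+r)$. Lipschitz continuity gives $\dot\xi=\eps^{-1}H\mu+O(1+|\xi|)$, and hence \eqref{fast}. Taylor's formula and $\Pi H=0$ give
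\[
\dot z=Fz+Gy+b+\sum_j\mu_j\Pi D_j(Ez+r+Hy)+O\big(\eps(1+|\xi|^2)\big).
\]
By \eqref{fast}, with an error of the same order,
\[
\eps\dot\chi=\sum_j\mu_j\Pi D_j\big(Ez+r+\tfrac12Hy\big)+\tfrac12\sum_iy_i\Pi D_iH\mu .
\]
In the difference, the terms containing $\mu$ add up to $\frac12\sum_{i,j}y_i\mu_j\Pi(D_jh_i-D_ih_j)$.
\end{proof}

\subsection{Dependence of the Optimal Cost on Lie Bracket Structure}
Fix $t$. A \emph{loop} is a periodic Lipschitz curve $y(s)\in\R^M$ with $y'(s)\in U_t$. Write $\langle\cdot\rangle$ for the average over a period. For a skew-symmetric $M\times M$ matrix $K$, define the \emph{loop norm}
\begin{equation}\label{norm}
\|K\|_t=\sup_{\text{loops }y\not\equiv0}\ \frac{\langle\frac12y^TKy'\rangle}{\langle|y|_{S(t)}^2\rangle^{1/2}} .
\end{equation}
It compares the rate at which a loop sweeps area with the size of the loop. The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
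\|K\|_t\le\tfrac12\max_{\mu\in U_t}|K\mu|_{S^{-1}} .
\end{equation}
Expression \eqref{norm} is a supremum of linear functions of $K$. It is even, because $-y(-s)$ is a loop with the opposite numerator. Slow circles in the coordinate planes give $\|K\|_t\ge c|K|$. Thus it is a norm, whether or not $U_t$ is symmetric. It is also Lipschitz in $t$, since a loop for $t'$ becomes a loop for $t$ when slowed by a factor $1+C|t-t'|$. Let $\|w\|_t^*$ be the dual norm for the pairing $\sum_{i<j}K_{ij}w_{ij}$.

Define $\bar P\succeq0$ by $|z|_{\bar P}^2=\min_y|E(T)z+H(T)y|_{P_1}^2$.

\begin{definition}
The \emph{bracket regulator} is the convex problem
\begin{equation}\label{limit}
\begin{gathered}
\bar V(t_0,z_0)=\min_{a,w\in L^2}\ \frac12\int_{t_0}^T\Big(|z|^2+|a|_S^2+(\|w\|_t^*)^2\Big)dt+\frac12|z(T)|_{\bar P}^2,\\
\dot z=Fz+b+Ga+\sum_{i<j}w_{ij}\beta_{ij},\qquad z(t_0)=z_0 .
\end{gathered}
\end{equation}
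\end{definition}

We record its optimality conditions. For any $q\in L^2$, define $z_q$, $p_q$ and $\cC(q)$ by
\begin{gather*}
\dot z_q=Fz_q+b+q,\quad z_q(t_0)=z_0,\qquad -\dot p_q=z_q+F^Tp_q,\quad p_q(T)=\bar Pz_q(T),\\
\cC(q)=\tfrac12\textstyle\int|z_q|^2+\tfrac12|z_q(T)|^2_{\bar P}.
\end{gather*}
The functional $\cC$ is quadratic with gradient $p_q$, and
\begin{equation}\label{convex}
\cC(q')\ge\cC(q)+\int p_q^T(q'-q)+\frac12\int|z_{q'}-z_q|^2 .
\end{equation}
Problem \eqref{limit} is continuous, convex and coercive, so it has a minimizer $(a^*,w^*)$. Put
\[
q^*=Ga^*+\sum_{i<j}w^*_{ij}\beta_{ij},\qquad \Lambda^*=\tfrac12|a^*|_S^2+\tfrac12(\|w^*\|_t^*)^2,\qquad z^*=z_{q^*},\qquad p^*=p_{q^*}.
\]
The curves $z^*$ and $p^*$ are unique, by strict convexity in $z$. Define
\[
K(t,p)_{ij}=p^T\beta_{ij}(t),\qquad \Phi(t,p)=\tfrac12|G^Tp|_{S^{-1}}^2+\tfrac12\|K(t,p)\|_t^2 .
\]
The function $\Phi$ is nonnegative and locally Lipschitz. The minimum over $(a,w)$ of the input cost plus $p^T(Ga+\sum w_{ij}\beta_{ij})$ is $-\Phi(t,p)$. First-order optimality says that $(a^*,w^*)$ attains this minimum for $p=p^*(t)$. Hence, for almost every $t$,
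\begin{equation}\label{fenchel}
\Lambda^*+p^Tq^*\ge-\Phi(t,p)\quad\text{for all }p,\qquad\text{with equality for }p=p^*(t).
\end{equation}
Comparison with zero inputs bounds $q^*$ in $L^2$, and pointwise minimality gives $|q^*|\le C|p^*|$. Thus $z^*$, $p^*$, $\dot p^*$ and $q^*$ are bounded by $C(1+|z_0|)$, uniformly in $t_0$.

The counterpart of \eqref{fenchel} for the real system involves
\[
\ell(t,p;y,\mu)=\tfrac12|y|_S^2+p^TGy+\tfrac12y^TK(t,p)\mu ,
\]
which equals $\frac12|y|_S^2+p^Tq$ along a trajectory.

\begin{prop}\label{pr:cell}
Fix $t$ and $|p|\le R$. Consider Lipschitz paths $y:[0,L]\to\R^M$ with $y'\in U_t$, and write $\ell=\ell(t,p;y,y')$. There is $C$, independent of $t$, $p$ and $L$, such that:
\begin{enumerate}
\item[(a)] every path satisfies $\int_0^L\ell\,ds\ge-L\Phi(t,p)-C$;
\item[(b)] some path with $y(0)=y(L)=0$ and $|y|\le C$ satisfies $\int_0^L\ell\,ds\le-L\Phi(t,p)+C$.
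\end{enumerate}
\end{prop}
\begin{proof}
For a loop $y$, put $\hat y=y+S^{-1}G^Tp$. Then
\[
\langle\ell\rangle=-\tfrac12|G^Tp|_{S^{-1}}^2+\tfrac12\langle|\hat y|_S^2\rangle+\langle\tfrac12\hat y^TK\hat y'\rangle .
\]
The dilation $\hat y\mapsto\alpha\hat y(\cdot/\alpha)$ preserves loops and multiplies the last two terms by $\alpha^2$ and $\alpha$. Minimizing over $\alpha>0$ and then over $\hat y$ gives
\begin{equation}\label{loopinf}
\inf_{\text{loops}}\langle\ell\rangle=-\Phi .
\end{equation}

Choose a closed ball about the origin outside which $\ell\ge1$. Any two of its points can be connected in any time at least $L_0$ with $\int|\ell|\le C_0$: move straight to the origin, wait there, and move straight out. The constants are uniform because all $U_t$ contain a common ball about $0$.

(a) If the path misses the chosen ball, its integral is positive. Otherwise discard the parts before its first visit and after its last visit, which does not increase the integral. Close the rest into a loop by a connection of duration $L_0$, and apply \eqref{loopinf}.

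(b) Among paths of a given duration from $0$ to $0$, a minimizer exists, since $U_t$ is compact and convex and $\ell$ is affine in $y'$. None of its excursions outside the ball lasts longer than $\max(L_0,C_0)$, for a connection would then be cheaper. So all such minimizers satisfy $|y|\le R_1$ with a uniform $R_1$.

Repeating nearly optimal loops in \eqref{loopinf} shows that the minimum for duration $nL$ is at most $-nL\Phi+o(n)$. For large $n$, one of the $n$ pieces of duration $L$ of that minimizer therefore has integral at most $-L\Phi+1$. Replace an initial and a final portion of this piece, of fixed duration $L_1$, by straight connections to the origin. The integral changes by a bounded amount. If $L\le2L_1$, take $y=0$ instead.
\end{proof}

\subsection{Global Near-Optimality of Needle-Stationary Controls}
For a trajectory of \eqref{dyn} and an interval $I\subset[0,T]$, put
\[
m_I=\int_I(1+|y|^2)\,dt,\qquad \cG_I(p)=\int_I\big[\ell(t,p;y,\mu)+\Phi(t,p)\big]dt .
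\]
The quantity $\cG_I$ measures how far the trajectory falls short of the best loop. It takes the place of the mode insertion gradient.

\begin{prop}\label{pr:loop}
Let $I=[t_0,t_1]$ with $\lambda\le|I|\le3\lambda$, and let $|p|\le R$.
\begin{enumerate}
\item[(a)] If $|z|\le R$ and $|y|\le R\eps^{-1/3}$ on $I$, then $\cG_I(p)\ge-C\lambda m_I$.
\item[(b)] Let $|z_0|\le R$ and $|y_0|,|y_1|\le R\eps^{-1/3}$, and put $\nu=\eps(1+|y_0|^3+|y_1|^3)$. There is a $U$-valued control on $I$ whose trajectory from $(z_0,y_0)$ satisfies
\[
y(t_1)=y_1,\quad |z|\le R+1,\quad |y|\le C+|y_0|+|y_1|,\quad m_I\le C(\lambda+\nu),\quad \cG_I(p)\le C\nu .
\]
\end{enumerate}
We call the control in (b) the \emph{loop action} with costate $p$ and endpoint $y_1$.
\end{prop}
\begin{proof}
Put $\sigma=1+C_1\lambda$, with $C_1$ large. The sets $U_t$, $t\in I$, are convex, contain a fixed ball about $0$, and differ by translations of size $O(\lambda)$. So $\sigma U_{t_0}$ contains the $\lambda$-neighborhood of $U_t$, and $U_t$ contains the $\lambda$-neighborhood of $\sigma^{-1}U_{t_0}$. Under the stated bounds, \eqref{fast} reads $\eps\dot y=\mu+O(\eps^{2/3})$, and $\eps^{2/3}=o(\lambda)$.

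(a) In the time $s=\sigma(t-t_0)/\eps$, we have $y'\in U_{t_0}$ and $\mu=y'+O(\lambda)$. Hence
\begin{equation}\label{freeze}
\ell(t,p;y,\mu)+\Phi(t,p)=\ell(t_0,p;y,y')+\Phi(t_0,p)+O\big(\lambda(1+|y|^2)\big).
\end{equation}
Proposition~\ref{pr:cell}(a) gives $\cG_I\ge-C\eps-C\lambda m_I$. Finally, $\eps\le\lambda m_I$.

(b) In the time $s=(t-t_0)/(\sigma\eps)$, prescribe $y$ in three parts. It moves straight from $y_0$ to $0$ at a fixed small speed, follows the path of Proposition~\ref{pr:cell}(b) for $(t_0,p)$, and moves straight to $y_1$. The straight parts take real time $O(\eps^{2/3})$, so they fit in $I$. The bounds on $|y|$ and $m_I$ follow.

The exact equation for $\eps\dot y$ is affine in $\mu$, with coefficient $H^+h(t,x)=I+O(\eps^{2/3})$ while $|z|\le R+1$. Solving for $\mu$ leaves an ordinary differential equation for $z$, measurable in $t$ and Lipschitz in $z$. By \eqref{fast}, its solution moves by at most $C\sqrt{\lambda m_I}=o(1)$, so it exists on all of $I$. The resulting input is $\mu=y'/\sigma+O(\eps^{2/3})\in U_t$.

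Estimate \eqref{freeze} holds again. The middle part contributes at most $C\eps$ to $\cG_I$, the straight parts at most $C\nu$, and the error term at most $C\lambda(\lambda+\nu)\le C\nu$.
\end{proof}

To insert a loop action into a control $u$, we use the scaled adjoint of $u$,
\begin{equation}\label{adj}
-\dot\rho=Q\xi+D_x(g+hu)^T\rho,\qquad \rho(T)=P_1\xi(T),
\end{equation}
and its components $p=E^T\rho$ and $\eta=H^T\rho$. Set $y^\sharp(t)=y(t)$ for $t<T$. Let $y^\sharp(T)$ be the projection of $y(T)$ onto the orthogonal complement of $\ker P_1H(T)$. This projection discards only what the terminal cost does not see.

\begin{prop}\label{pr:needle}
Let $|\xi_0|\le B$ and $\cJ(u)\le B$. Then $m_{[0,T]}$, $z$, $\rho$ and $y^\sharp(T)$ are bounded by $C$, and
\begin{equation}\label{interp}
\max_I|y|\le C(m_I/\eps)^{1/3}\qquad\text{whenever }|I|\ge\lambda .
\end{equation}
There is also a constant $\kappa>0$ with the following property. Let $I=[t_0,t_1]$ with $\lambda\le|I|\le3\lambda$. Let $\tilde u$ equal $u$ outside $I$, and on $I$ let it be the loop action with costate $p(t_1)$ and endpoint $y^\sharp(t_1)-\kappa\eta(t_1)$. Then
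\begin{equation}\label{needle}
\cJ(\tilde u)-\cJ(u)\le-\cG_I(p(t_1))-\frac\kappa2|\eta(t_1)|^2
+C\Big(\lambda m_I+\eps|y(t_0)|^3+\eps|y^\sharp(t_1)|^3+\eps|y(t_1)|^2\Big),
\end{equation}
where the right side is evaluated along the trajectory of $u$.
\end{prop}
\begin{proof}
The cost bounds $\int|\xi|^2$ and $|P_1\xi(T)|$. The bounds on $z$ and $\rho$ follow from \eqref{fast} and \eqref{adj}. Then $P_1Hy(T)$ is bounded, and so is $y^\sharp(T)$. Since $y$ is $(C/\eps)$-Lipschitz, $Y=\max_I|y|$ satisfies $m_I\ge cY^2\min(\eps Y,\lambda)$. Together with $m_I\le C$, this gives \eqref{interp}. In particular, Proposition~\ref{pr:loop} applies for any $\kappa\le1$.

Let $W(\xi)$ be the scaled cost on $[t_1,T]$, including the terminal cost, when $u$ is applied from the error $\xi$. In scaled coordinates, the flow of \eqref{dyn} has first derivative $O(1)$ and second derivative $O(\eps)$. As $\eps|\xi|$ is bounded, expanding the squares gives
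\begin{equation}\label{tail}
W(\xi(t_1)+\delta)\le W(\xi(t_1))+\rho(t_1)^T\delta+C|\delta|^2 .
\end{equation}

Mark the new trajectory by tildes, and put $\bar m=m_I+\tilde m_I\ge\lambda$. By \eqref{fast} and the Cauchy--Schwarz inequality, $|\tilde z-z|\le C\sqrt{\lambda\bar m}$ on $I$. So both $\int_I|\tilde z-z|$ and $\max_I|\tilde z-z|^2$ are $O(\lambda\bar m)$. Integrating \eqref{slow} for the two trajectories yields
\[
\delta z:=\tilde z(t_1)-z(t_1)=\int_I(\tilde q-q)\,dt+O\big(\lambda\bar m+\nu+\eps|y(t_1)|^2\big).
\]
The new cost after $t_1$ is $W(\xi(t_1)+\delta)$ with $\delta=E\,\delta z-\kappa H\eta(t_1)$. This also holds for $t_1=T$, because $P_1H(y-y^\sharp)=0$ there. We have $\rho^T\delta=p^T\delta z-\kappa|\eta|^2$ at $t_1$. Choose $\kappa$ so small that the term of order $\kappa^2|\eta|^2$ in \eqref{tail} is at most $\kappa|\eta|^2/2$. Adding the change of the running cost on $I$ gives
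\[
\cJ(\tilde u)-\cJ(u)\le\tilde\cG_I(p(t_1))-\cG_I(p(t_1))-\frac\kappa2|\eta(t_1)|^2+C\big(\lambda\bar m+\nu+\eps|y(t_1)|^2\big).
\]
Proposition~\ref{pr:loop}(b) bounds $\tilde\cG_I$ and $\lambda\tilde m_I$ by $C\nu$. Since $\eta$ is bounded and $\eps\le\lambda m_I$, \eqref{needle} follows.
\end{proof}

\begin{definition}
A \emph{needle variation} of $u$ is a $U$-valued control that differs from $u$ only on one interval of length at most $3\sqrt\eps$. The control $u$ is \emph{needle-stationary} if no needle variation lowers $J$ by more than $\eps^3$.
\end{definition}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as1}--\ref{as3} hold, and fix $B$. There are $C$ and $\eps_0>0$ such that, for $\eps\le\eps_0$, $|\xi_0|\le B$ and $z_0=\Pi(0)\xi_0$,
\[
\big|\min J-\eps^2\bar V(0,z_0)\big|\le C\eps^{5/2}.
\]
Every needle-stationary control with $J(u)\le B\eps^2$ satisfies
\[
J(u)\le\min J+C\eps^{5/2},\qquad \int_0^T|z-z^*|^2dt\le C\eps^{1/2}.
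\]
Any sequence of needle variations that starts from $v$, and lowers $J$ by more than $\eps^3$ at each step, has at most $C/\eps$ steps.
\end{theorem}
\begin{proof}
The last claim follows from $J(v)\le C\eps^2$. A minimizer is needle-stationary and costs at most $J(v)$. After enlarging $B$, it therefore suffices to prove that every needle-stationary $u$ with $\cJ(u)\le B$ satisfies
\begin{equation}\label{goal}
\bar V+\frac12\int|z-z^*|^2-C\lambda\le\cJ(u)\le\bar V+C\lambda,\qquad \bar V=\bar V(0,z_0).
\end{equation}
For such $u$, the left side of \eqref{needle} is at least $-\eps$.

\emph{Step 1: the fast error does not concentrate.} Let $m$ be the maximum of $m_I$ over intervals of length $\lambda$, so that $\lambda\le m\le C$. Every such interval contains a time at which $|y|^2\le m/\lambda$. Extend a maximizing interval by at most $\lambda$ on each side, so that each end is either such a time or an end of $[0,T]$. The extended interval $I$ has $m\le m_I\le3m$.

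Since $|q|\le C|y|$ and $\Phi\ge0$, we have $\cG_I\ge cm-C\lambda$. By \eqref{interp} and $m\ge\lambda$, we have $\eps|y(t_1)|^2\le C\eps^{1/6}m$. As $y(0)$ and $y^\sharp(T)$ are bounded, \eqref{needle} gives
\[
cm\le C\lambda+C\lambda m+C\eps(m/\lambda)^{3/2}+C\eps^{1/6}m .
\]
The third term is at most $C\eps^{1/4}m$. The last three terms can thus be absorbed, and
\begin{equation}\label{noconc}
m\le C\lambda,\qquad \max_{[0,T]}|y|\le C\eps^{-1/6}.
\end{equation}

\emph{Step 2: the total shortfall is small.} By \eqref{noconc}, there are times $0=t_0<\dots<t_n\le T$ with $|y(t_j)|\le C$, gaps in $[\lambda,2\lambda]$, and $T-t_n<2\lambda$. On $I_j=[t_{j-1},t_j]$, inequality \eqref{needle} and Proposition~\ref{pr:loop}(a) give
\[
\cG_{I_j}(p(t_j))+\frac\kappa2|\eta(t_j)|^2\le C\eps,\qquad \cG_{I_j}(p(t_j))\ge-C\eps .
\]
Hence $|\eta(t_j)|\le C\lambda$ for $j\ge1$. By \eqref{adj} and \eqref{noconc}, $\rho$ varies by $O(\lambda)$ on each interval of length $\lambda$. So $\eta=O(\lambda)$ on all of $[0,T]$.

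Now sum over the $O(1/\lambda)$ intervals $I_j$. Replacing $p(t_j)$ by $p(t)$ changes the sum by $O(\lambda)$, and $[t_n,T]$ contributes $O(\lambda)$. We obtain
\begin{equation}\label{gap}
\int_0^T\Big[\tfrac12|y|_S^2+p^Tq+\Phi(t,p)\Big]dt\le C\lambda .
\end{equation}

\emph{Step 3: the state and adjoint follow the linear model.} Let $q$ be the function of Proposition~\ref{pr:nf} along this trajectory. By \eqref{noconc}, $\eps\chi=O(\eps^{2/3})$. Equation \eqref{slow} and Gronwall's inequality then give $|z-z_q|\le C\lambda$.

At time $T$, let $y^\circ$ be the minimizer of $y\mapsto|Ez+Hy|_{P_1}$ nearest to $y(T)$. Then $\eta(T)=H^TP_1H(y(T)-y^\circ)$, and $y(T)-y^\circ$ is orthogonal to the kernel of this matrix. So $y(T)-y^\circ=O(\lambda)$. Since $E^TP_1(Ez+Hy^\circ)=\bar Pz$, we get $p(T)=p_q(T)+O(\lambda)$ and
\begin{equation}\label{model}
\cJ(u)=\cC(q)+\frac12\int|y|_S^2+O(\lambda).
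\end{equation}
Use $\rho=\Pi^Tp+(H^+)^T\eta$ and $F=\Pi(AE-\dot E)$ in \eqref{adj} to find
\[
-\dot p=z+F^Tp+\sum_j\mu_jE^TD_j^T\rho+O(\lambda).
\]
In the sum, replace $\mu$ by $\eps\dot y$ using \eqref{fast}, and integrate by parts. Its integral over any interval is at most
\[
C\eps\max|y|+C\eps\int(1+|\xi|^2)=O(\lambda).
\]
Gronwall's inequality gives $|p-p_q|\le C\lambda$. Therefore \eqref{gap} also holds with $p_q$ in place of $p$.

\emph{Step 4: convexity.} Apply \eqref{convex}, \eqref{fenchel}, \eqref{gap} and \eqref{model}, in that order:
\begin{align*}
\bar V=\cC(q^*)+\int\Lambda^*
&\ge\cC(q)+\int\big[\Lambda^*+p_q^Tq^*-p_q^Tq\big]
\ge\cC(q)-\int\big[\Phi(t,p_q)+p_q^Tq\big]\\
&\ge\cC(q)+\frac12\int|y|_S^2-C\lambda\ \ge\ \cJ(u)-C\lambda .
\end{align*}
This is the upper bound in \eqref{goal}. For the lower bound, use \eqref{model}, then \eqref{convex} at $q^*$, and then the equality in \eqref{fenchel}:
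\[
\cJ(u)\ge\bar V+\frac12\int|z_q-z^*|^2+\int\Big[\tfrac12|y|_S^2+p^{*T}q+\Phi(t,p^*)\Big]-C\lambda .
\]
Partition $[0,T]$ into intervals with lengths in $[\lambda,2\lambda]$, and freeze the Lipschitz function $p^*$ on each. Proposition~\ref{pr:loop}(a) shows that the last integral is at least $-C\lambda$. With $|z-z_q|\le C\lambda$, this proves \eqref{goal}.
\end{proof}

The proof tests only the variations of Proposition~\ref{pr:needle}. A descent method may be restricted to these. They are built from the insertion interval, the state and the first-order adjoint.

\section{Control Synthesis}
In this section, we turn the bracket regulator into a feedback law. We then describe a receding-horizon scheme and determine when it succeeds.

\subsection{Analytical Solution for Loop Actions}
Divide $[0,T]$ at times $0=t_0<\dots<t_n=T$ with gaps in $[\lambda,2\lambda]$. At $t_j$, measure the state and let $p_j$ be the initial costate $p^*(t_j)$ of the bracket regulator started from $(t_j,z(t_j))$. On $[t_j,t_{j+1}]$, apply the loop action with costate $p_j$ and endpoint $0$. On the last interval, take as endpoint the least-norm minimizer of $y\mapsto|E(T)z(t_{n-1})+H(T)y|_{P_1}$.

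\begin{theorem}\label{th:fb}
Under Assumptions~\ref{as1}--\ref{as3}, for $|\xi_0|\le B$ and small $\eps$, this feedback respects the saturation limits, keeps $|x-x_d|\le C\eps$, and has cost at most $\min J+C\eps^{5/2}$.
\end{theorem}
\begin{proof}
Suppose that $|z(t_j)|\le R$, and let stars denote the solution of \eqref{limit} from $(t_j,z(t_j))$. On $I=[t_j,t_{j+1}]$, the functions $y$, $q$ and $q^*$ are bounded. Hence $z-z^*=O(\lambda)$ and $p^*=p_j+O(\lambda)$ there, and \eqref{slow} gives
\[
z(t_{j+1})-z^*(t_{j+1})=\int_I(q-q^*)+O(\eps).
\]
Keeping the inputs $(a^*,w^*)$ after $t_{j+1}$ shows that
\[
\bar V(t_{j+1},z(t_{j+1}))\le\bar V(t_{j+1},z^*(t_{j+1}))+p_j^T\int_I(q-q^*)+C_R\eps .
\]
The dynamic programming principle, \eqref{fenchel} and Proposition~\ref{pr:loop}(b) now yield
\begin{equation}\label{step}
\frac12\int_I|\xi|_Q^2+\bar V(t_{j+1},z(t_{j+1}))-\bar V(t_j,z(t_j))\le\cG_I(p_j)+C_R\eps\le C_R'\eps .
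\end{equation}

It remains to choose $R$. By \eqref{fast}, there is an $R$ such that $|z|\le R$ on any trajectory, for as long as its scaled running cost is at most $\bar V(0,z_0)+1$. Fix that $R$ and take $\eps$ so small that $nC_R'\eps\le1$. Since $\bar V\ge0$, summing \eqref{step} proves $|z(t_j)|\le R$ for all $j$ by induction. Proposition~\ref{pr:loop}(b) then bounds $\xi$.

By the choice of the last endpoint, the scaled terminal cost is $\bar V(T,z(T))+O(\lambda)$. Summing \eqref{step} gives $\cJ\le\bar V(0,z_0)+C\lambda$, and Theorem~\ref{th:main} finishes the proof.
\end{proof}

Both the costate and the loop are explicit in important cases.

\emph{The costate.} Suppose that $\|K(t,p)\|_t^2=p^T\Gamma(t)p$ is a quadratic form. This holds for every $U$ if the vectors $\beta_{ij}(t)$ span at most a line, and so whenever $M=2$ or $N=M+1$. For $M=2$,
\begin{equation}\label{gamma}
\Gamma=\gamma^2\beta_{12}\beta_{12}^T,\qquad \gamma(t)=\left\|\begin{bmatrix}0&1\\-1&0\end{bmatrix}\right\|_t .
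\end{equation}
Put $\Sigma=GS^{-1}G^T+\Gamma$, so that $\Phi=\frac12p^T\Sigma p$. By \eqref{fenchel}, $q^*=-\Sigma p^*$. Substitution in the equations for $z^*$ and $p^*$ gives $p^*=Pz^*+\pi$, where
\begin{equation}\label{riccati}
\begin{aligned}
-\dot P&=I+F^TP+PF-P\Sigma P,& P(T)&=\bar P,\\
-\dot\pi&=(F-\Sigma P)^T\pi+Pb,&\pi(T)&=0 .
\end{aligned}
\end{equation}
If $b=0$, then $\bar V(t,z)=\frac12z^TP(t)z$. The brackets $[h_i,h_j]$ add the single term $\Gamma$ to the Riccati equation of the linearization, and the saturation limits enter only through this term.

\emph{The loop.} Suppose that $U_t=\{|\mu|_S\le\bar u\}$. Work in the coordinates $S^{1/2}y$, and take an invariant plane of $S^{-1/2}KS^{-1/2}$ that belongs to its largest singular value. A circle in that plane, traced at full speed, attains \eqref{cs}. Therefore
\begin{equation}\label{round}
\|K\|_t=\frac{\bar u}{2}\,\sigma_{\max}\big(S^{-1/2}KS^{-1/2}\big).
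\end{equation}
The infimum in \eqref{loopinf} is attained by such a circle with center $-S^{-1}G^Tp$ and $S$-radius $\|K(t,p)\|_t$, oriented so that $\langle y^TKy'\rangle\le0$. With a straight entry and exit, it can serve as the path in Proposition~\ref{pr:cell}(b).

\subsection{Algorithmic Description of a Receding-Horizon Scheme}
Let $g$ and $h$ be independent of time, with $g(0)=0$, and take $\bar x$, $v$, $r$ and $d$ to be zero. Fix $\tau>0$ and a horizon $T\ge2\tau+1$.

\medskip
\noindent\textbf{Algorithm 1}
\begin{enumerate}
\item Measure $x$ and set $\eps=|x|$. If $x=0$, keep the input at zero.
\item Start from the zero control on $[0,T]$. Insert needle variations that lower $J$ by more than $\eps^3$ until the control is needle-stationary.
\item Apply this control until a time in $[\tau,2\tau]$ at which the predicted $|x|_Q$ is least. Return to Step 1.
\end{enumerate}
\medskip

The algorithm never asks for a global minimizer. Let $\mathcal B$ be the matrix with columns $h_i(0)$ and $[h_i,h_j](0)$. Let $V_\infty(x)$ be the infimum of $\frac12\int_0^\infty|x(t)|_Q^2dt$ over $U$-valued controls from $x$. Write $\bar V_T(z)$ for the value of \eqref{limit} with horizon $T$, and $\bar V_\infty$ for its increasing limit as $T\to\infty$ when $P_1=0$.

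\begin{theorem}\label{th:rh}
Let Assumptions~\ref{as1} and \ref{as2} hold at this equilibrium.
\begin{enumerate}
\item[(a)] Suppose that $(A,\mathcal B)$ is stabilizable. For every $\tau>0$ and all sufficiently large $T$, Algorithm~1 makes the origin locally asymptotically stable. There are $C,\alpha>0$ such that, for small $x(0)$,
\[
\int_t^\infty|x(s)|^2ds\le Ce^{-\alpha t}|x(0)|^2 .
\]
Moreover, $V_\infty(x)=\bar V_\infty(\Pi x)+o(|x|^2)$.
\item[(b)] Suppose that $(A,\mathcal B)$ is not stabilizable. Then $V_\infty(x)\ge c|x|$ for all small $x$ on some ray from the origin. In particular, no $U$-valued control law satisfies the estimate in (a).
\end{enumerate}
\end{theorem}
\begin{proof}
By the Hautus test, a pair is not stabilizable exactly when some left eigenvector, with eigenvalue in the closed right half-plane, annihilates all input vectors. The covectors that annihilate $H$ are those of the form $p^T\Pi$, and $\Pi A=F\Pi+GH^+$. So $(A,\mathcal B)$ fails the test exactly when there are a complex $p\ne0$ and $s$ with $\operatorname{Re}s\ge0$ such that
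\begin{equation}\label{hautus}
p^TF=sp^T,\qquad p^TG=0,\qquad p^T\beta_{ij}=0\ \text{ for all }i,j.
\end{equation}
Thus $(A,\mathcal B)$ is stabilizable if and only if the linear system in \eqref{limit} is.

(a) A stabilizing linear feedback gives a constant $k$ with $\bar V_L(z)\le\frac k2|z|^2$ for every horizon $L\ge0$. We first apply the standard argument for long horizons \cite{GMTT,CGW} to the bracket regulator. The remaining cost $\phi(t)=\bar V_{T-t}(z^*(t))$ satisfies $-\dot\phi\ge\frac12|z^*|^2\ge\phi/k$, so $\phi(t)\le e^{-t/k}\phi(0)$. At some time in $[T-1,T]$ we have $\frac12|z^*|^2\le\phi(T-1)$. Follow $z^*$ until that time and continue optimally. For $t\in[\tau,2\tau]$, this gives
\[
\bar V_T(z^*(t))\le\phi(t)+k\phi(T-1)\le\theta\,\bar V_T(z_0),\qquad \theta=e^{-\tau/k}+ke^{-(T-1)/k}.
\]
Take $T$ so large that $\theta<1$.

Consider one pass of the algorithm, from $x$ to $x^+$. Theorem~\ref{th:main} applies with $|\xi_0|=1$ and gives $z-z^*\to0$ in $L^2$ as $x\to0$. The convergence is uniform in time, because $\dot z-\dot z^*$ is bounded in $L^2$. The function $\bar V_T$ is convex, finite and homogeneous of degree two. Hence
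\[
\bar V_T(\Pi x^+)\le\theta\,\bar V_T(\Pi x)+o(|x|^2).
\]
Step 3 of the algorithm and Theorem~\ref{th:main} also give $\frac\tau2|x^+|_Q^2\le J\le\bar V_T(\Pi x)+o(|x|^2)$. Put $\mathcal L(x)=\bar V_T(\Pi x)+\frac{(1-\theta)\tau}4|x|_Q^2$, which is comparable to $|x|^2$. Then
\[
\mathcal L(x^+)\le\tfrac{1+\theta}2\,\mathcal L(x)+o(|x|^2).
\]
Near the origin, the sampled states therefore decay geometrically. During a pass from $x$, the cost is $O(|x|^2)$, and the state is $O(|x|^{5/6})$ by \eqref{noconc}. This proves stability and the integral estimate. It also shows that $V_\infty(x)\le C|x|^2$ near the origin.

For the last claim, let $V_T(x)=\min J$ with $P_1=0$. A minimizing trajectory has $\frac12|x(t)|_Q^2\le V_T(x)/T$ at some time. Continuing from that time gives $V_T\le V_\infty\le(1+C/T)V_T$ near the origin, with $C$ independent of $T$. Apply Theorem~\ref{th:main} for fixed $T$, and then let $T\to\infty$.

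(b) Take $p$ and $s$ as in \eqref{hautus}. Repeat the computation of Proposition~\ref{pr:nf} with $\eps=1$. Since $r=d=0$, the remainders in \eqref{fast} and \eqref{slow} are now $O(|x|)$ and $O(|x|^2)$. So $\zeta=p^T(z-\chi)=p^T\Pi x+O(|x|^2)$ satisfies
\[
\dot\zeta=s\zeta+O(|x|^2)\qquad\text{for }|x|\le1 .
\]
A trajectory from a small state that leaves the unit ball pays a fixed positive cost. One that stays in the ball and has finite cost is Lipschitz and square integrable, so it tends to zero. As $\frac d{dt}|\zeta|\ge-C|x|^2$, it satisfies $|\zeta(0)|\le C\int_0^\infty|x|^2$. Choose a ray on which $p^T\Pi x\ne0$.
\end{proof}

Since $[g,h_i](0)=-Ah_i(0)$, the spanning condition of \cite{MMM} implies the hypothesis of (a). For driftless systems the two conditions are equivalent at the origin. A driftless system that needs higher-order brackets at the origin therefore falls under (b), even though it is controllable.

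\subsection{Comparison to Linearization and Continuous Feedback}
We return to the general setting of Section II. Let $\bar V_{\rm lin}$ and $p_{\rm lin}$ be the value and costate of \eqref{limit} from $(0,z_0)$ with $w$ fixed at zero. The Jacobian linearization of \eqref{dyn} has state-independent control vectors. By Theorem~\ref{th:main}, its optimal cost is $\eps^2\bar V_{\rm lin}+O(\eps^{5/2})$.

\begin{corollary}\label{cor}
Let Assumptions~\ref{as1}--\ref{as3} hold, and fix $\xi_0$. Then $\bar V(0,z_0)\le\bar V_{\rm lin}$, with equality exactly when $p_{\rm lin}^T\beta_{ij}\equiv0$ for all $i,j$. Any controls $u_\eps$ that converge uniformly to $v$ satisfy
\[
\liminf_{\eps\to0}\eps^{-2}J(u_\eps)\ge\bar V_{\rm lin}.
\]
The same bound holds for every fixed continuous feedback $u=v(t)+k(t,x)\in U$ with $k(t,\bar x(t))=0$.
\end{corollary}
\begin{proof}
The minimizer with $w=0$ solves the full convex problem exactly when it also satisfies the first-order condition in $w$. That condition is $K(t,p_{\rm lin}(t))\equiv0$.

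Next, apply Theorem~\ref{th:main} with drift $g+hv$, default control zero, and inputs restricted to $|\mu|\le\delta$. By \eqref{cs}, the loop norm is then at most $C\delta|K|$. Use \eqref{convex} at the minimizer with $w=0$, and \eqref{fenchel} with $p=p_{\rm lin}$. They show that the value of this bracket regulator is at least
\[
\bar V_{\rm lin}-\frac12\int\|K(t,p_{\rm lin})\|_t^2\,dt\ge\bar V_{\rm lin}-C\delta^2 .
\]
The controls $u_\eps$ obey the restriction for small $\eps$, and $\delta$ is arbitrary.

Finally, along any sequence with bounded $\eps^{-2}J$, \eqref{interp} gives $|x-\bar x|\le C\eps^{2/3}$. The controls produced by a continuous feedback then converge uniformly to $v$.
\end{proof}

When the two values differ, optimal corrections do not become uniformly small as the error does. This is why linearization gives the wrong leading term.

\section{Analytical Results for Three Vehicles}
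We apply the results to the three vehicle models of \cite{MMM}, in normalized units and with $Q=I$ and $P_1=0$.

\subsection{2D Kinematic Differential Drive}\label{sec:drive}
In terms of forward speed $u_1$ and turning rate $u_2$,
\[
\dot x_1=u_1\cos x_3,\qquad \dot x_2=u_1\sin x_3,\qquad \dot x_3=u_2 .
\]
We first show that constant needles are not enough. Start at $(0,\eps,0)$ with target $0$ and default control $0$. A constant needle moves the vehicle along an arc. If the arc so far has chord length $l$ and turning angle $\varphi$, the lateral displacement is at most $l|\varphi|/2$. Hence
\[
|x|^2-\eps^2\ge l^2+\varphi^2-\eps l|\varphi|\ge0\qquad\text{for }\eps\le2 .
\]
No single constant needle lowers the cost, although the control vectors and their bracket span $\R^3$. The descent claim in Theorem~1 of \cite{MMM} thus fails for this default control.

Now take $\bar x=(v_0t,0,0)$, $r=d=0$, and $U=\{|u-(v_0,0)|\le\bar u\}$. The slow error is the lateral offset, and $S=I$, $F=0$, $G=(0,v_0)$, $\beta_{12}=-1$. Equations \eqref{gamma}--\eqref{round} give
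\[
\min J=\frac{\eps^2z_0^2}{2}\,\frac{\tanh(\omega T)}{\omega}+O(\eps^{5/2}),\qquad \omega=\sqrt{v_0^2+\bar u^2/4}.
\]
Linearization gives the same formula with $\omega=|v_0|$. At rest, it predicts that the offset cannot be reduced, whereas the optimal infinite-horizon cost is $x_2^2/\bar u+o(|x|^2)$. For $v_0\ne0$ the linearization is controllable. Even then, for $z_0\ne0$, the continuous feedback laws of Corollary~\ref{cor} lose a constant factor however small the error is.

Other input sets change only one number, since $\omega^2=v_0^2+\gamma^2$. Wheel speed limits at rest give the set $|u_1|+|u_2|\le\bar u$. A square loop and \eqref{cs} then show that $\frac{\sqrt3}4\bar u\le\gamma\le\frac12\bar u$.

\subsection{3D Kinematic Rigid Body}
The inputs are the surge, heave, roll and pitch velocities. We take $|u|\le\bar u$ and use exponential coordinates at the target. The slow errors are sway and yaw, and $F=G=0$. Modulo the control vectors, the only nonzero brackets are roll with heave, which gives sway, and roll with pitch, which gives yaw. So $\sigma_{\max}(K(p))=|p|$, and \eqref{round} gives $\Gamma=\frac{\bar u^2}4I$. The Riccati equation applies although there are four inputs. Algorithm~1 is locally stabilizing for long horizons, and
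\[
V_\infty(x)=\frac{x_{\rm sway}^2+x_{\rm yaw}^2}{\bar u}+o(|x|^2).
\]
The optimal loop oscillates roll a quarter period out of phase with a combination of heave and pitch.

\subsection{Underactuated Dynamic 3D Fish}
Here the inputs are forces and torques. The control vectors are constant, so $[h_i,h_j]=0$. The sway velocity is unactuated, and its derivative is quadratic in the velocities. At rest, it therefore defines a left null vector of $A$ that annihilates $\mathcal B$, and Theorem~\ref{th:rh}(b) applies. From an initial sway velocity of size $\eps$, every control within fixed saturation limits accumulates a squared state error of at least $c\eps$. Restricting heave to one sign, as in \cite{MMM}, can only increase this cost. The limitation belongs to the vehicle model and not to the choice of optimizer.

\section{Conclusion}
For small errors, the saturated tracking problem with a quadratic state cost reduces to a convex regulator. First-order Lie brackets act in it as inputs, and the saturation limits set their price. This convexity explains why local changes of the control suffice for global optimality to leading order. It also yields a feedback law and an exact test for a quadratic bound on the infinite-horizon cost.

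The results are asymptotic, and we have not estimated how small the error must be. They require independent control vectors, a positive definite running weight and an unsaturated default control. For a general input set, the loop norm is given by the variational problem \eqref{norm} rather than in closed form. Large errors, and inputs that sit on the boundary of their range, remain to be treated.

\end{document}
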